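# SUBGRADIENT CRITERIA FOR CONCAVITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ be a proper lower semicontinuous function on an open convex subset of a real Hilbert space $H$, and let $R(f)$ be the set of all its proximal subgradients. We show that $f$ is concave if $R(f)$ has zero length, or more generally if $R(f)$ has $\sigma$-finite length and meets every curve with Lipschitz derivative in zero length. When $\dim H<\infty$, it also suffices that $R(f)$ be purely unrectifiable. This last criterion fails in every infinite dimensional Hilbert space, even for Lipschitz functions on a ball whose proximal subgradients lie in a compact set of Hausdorff dimension one. In the second criterion, $\sigma$-finiteness cannot be omitted even in the plane.

## 1. Introduction.

Clarke, Stern and Wolenski [5] showed that certain properties of a lower semicontinuous function can be recognized from the values of its proximal subgradients, without knowing where those values are taken. Confinement to a polar cone is equivalent to monotonicity, confinement to a ball to a Lipschitz condition, and confinement to the origin to constancy. In each case the confining set is convex. We ask what is forced by confinement to a set that is *small* but otherwise arbitrary. What can be said of a function that has only countably many proximal subgradients, or a Cantor set of them?

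Throughout, $H$ is a real Hilbert space, $U\subset H$ is open and convex, and $f\colon U\to(-\infty,\infty]$ is lower semicontinuous and not identically $\infty$. As in [5], $\xi\in\partial^\pi f(x)$ means that $f(x)<\infty$ and that, for some $\sigma>0$,
$$f(x')\ge f(x)+\langle \xi,x'-x\rangle-\sigma\|x'-x\|^2$$
for all $x'$ near $x$. Our subject is the *range*
$$R(f):=\bigcup_{x\in U}\partial^\pi f(x).$$
The word *concave* will include finiteness. *Length* is the outer Hausdorff measure $\mathcal H^1$. A Lipschitz (respectively $C^{1+}$) *curve* is the image of a compact interval under a map that is Lipschitz (respectively, has Lipschitz derivative). A set is *purely unrectifiable* if it meets every Lipschitz curve in zero length.

The case $H=\mathbb R$ suggests both the answer and the method. If $f$ dips below a chord over $[a,b]$, then for a whole interval of slopes $p$ the function $f(s)-ps$ has an interior minimum on $[a,b]$. Each such $p$ lies in $R(f)$, so a small range forces concavity. In higher dimensions we perform this minimization on all nearby parallel segments, and study the minimum value as a function of the transversal variable. We find that each of the following conditions implies that $f$ is concave:

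(A) $R(f)$ has zero length.

(B) $R(f)$ has $\sigma$-finite length and meets every $C^{1+}$ curve in zero length.

(C) $\dim H<\infty$ and $R(f)$ is purely unrectifiable.

No continuity of $f$ and no measurability of $R(f)$ is assumed. The main results are criterion (B) and the fact that **pure unrectifiability of the range implies concavity if and only if $H$ is finite dimensional**. The two fit together exactly. In infinite dimensions, a purely unrectifiable range of $\sigma$-finite length still forces concavity, by (B). Yet for every gauge $h(t)=o(t)$ there is a counterexample whose range lies in a compact, purely unrectifiable, $\mathcal H^h$-null set.

The question does not appear to have been raised before, but several lines of work come close to it. For differentiable functions, Malý [10] proved a Darboux theorem for gradients. Korobkov and Panov [8, 9] determined which plane curves are gradient ranges of $C^1$ functions. In the nonsmooth case connectedness is lost: the range may be a Cantor set of finite length without $f$ being concave (Example 5.1). The mean value theorem of Clarke and Ledyaev [3] applies to our class of functions, but it yields inequalities, which cannot detect a set of zero length.

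Closest to (C) is the recent work of Phan [12] on elliptic equations imposed only off a closed purely unrectifiable set of gradients. For closed sets, (C) can be deduced from the arguments of his Lemmas 2.6–2.8; compare also [1, Proposition 3.92]. We claim little novelty for (C), and include it for contrast. Those arguments rest on almost everywhere second order differentiability. In infinite dimensions, a continuous convex function may be Fréchet differentiable only on an Aronszajn null set [11], and the Besicovitch–Federer projection theorem is also unavailable [2].

After the preliminaries of §2, the criteria are proved in §3, with applications to exceptional sets of subgradients and to normals of closed sets. Converse results occupy §4, and the counterexamples are in §5.

## 2. Preliminaries.

We use the following known facts.

(P1) $R(f)\neq\emptyset$ [5, Theorem 2.4].

(P2) If $R(f)$ lies in a closed subspace $Y_0$, then $f(x)=f(x')$ whenever $x,x'\in U$ and $x-x'\perp Y_0$. This is [5, Theorem 3.2] for the cone $Y_0^\perp$.

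(P3) Let $F$ be proper, lower semicontinuous and bounded below on $H$, let $\kappa>0$, and put $g(x)=\inf_z\{F(z)+\kappa\|x-z\|^2\}$. If $\xi\in\partial^\pi g(x)$, then the infimum is attained at some $z$, and $\xi\in\partial^\pi F(z)$ [4, Theorem 1.5.1].

(P4) If $F$ is continuous and bounded on a closed ball, then $F-\langle q,\cdot\rangle$ attains its minimum on that ball for a residual set of $q$ (Stegall [14]).

(P5) If $A\subset H$ has $\sigma$-finite length and $\|v\|=1$, then $\{\xi\in A:\langle\xi,v\rangle=p\}$ is countable for almost every $p$. This follows from Eilenberg's inequality [7, 2.10.25].

(P6) If a function of one real variable is differentiable at each point of $E$ and maps $E$ to a null subset of $\mathbb R$, then its derivative vanishes almost everywhere on $E$ [13].

LEMMA 2.1. *Let $\varphi$ be continuous on an open ball in a Hilbert space. If $R(\varphi)$ is countable, then $\varphi$ is affine on some open ball.*

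PROOF. After a translation, $\varphi$ is defined and bounded on the closed ball $D$ of radius $2r$ about $0$. Choose $\kappa$ so that $\kappa r^2$ exceeds the oscillation of $\varphi$ on $D$. By (P4), for a residual set of $q$ with $\|q\|<r$, the function $\varphi+\kappa\|\cdot-q\|^2$ attains its minimum over $D$ at a point $y$. Comparison with the value at $q$ gives $\|y-q\|<r$, so $y$ is interior. With $\eta=2\kappa(q-y)$, minimality reads
$$\varphi(y')\ge\varphi(y)+\langle\eta,y'-y\rangle-\kappa\|y'-y\|^2\qquad\forall y'\in D.\tag{2.1}$$
Thus $\eta\in R(\varphi)$.

By Baire's theorem, a single $\eta$ occurs for a set of $q$ that is dense in some ball. The corresponding points $y=q-\eta/(2\kappa)$ are dense in an open ball $D'\subset D$. By continuity, (2.1) holds with this $\eta$ for all $y,y'\in D'$. Interchanging $y$ and $y'$ shows that $\varphi$ has derivative $\eta$ throughout $D'$. ∎

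The next lemma is a case of Whitney's extension theorem. Square brackets denote divided differences.

LEMMA 2.2. *Let $P\subset\mathbb R$ be compact and without isolated points, and let $\eta$ map $P$ into a Hilbert space. If $\|[p_0,p_1,p_2]\eta\|\le M$ for all distinct $p_0,p_1,p_2\in P$, then $\eta$ extends to a $C^{1+}$ map on $[\min P,\max P]$.*

PROOF. We have $\|[p,q]\eta-[p,q']\eta\|\le M|q-q'|$. Hence $\eta'(p):=\lim_{q\to p}[p,q]\eta$ exists, and
$$\|[p,q]\eta-\eta'(p)\|\le M|p-q|,\qquad\|\eta'(p)-\eta'(q)\|\le2M|p-q|.$$
On each gap of $P$, use the cubic that matches $\eta$ and $\eta'$ at the endpoints. By the first inequality, its second derivative has norm at most $6M$. The resulting map is differentiable, and its derivative is Lipschitz of rank $6M$. ∎

## 3. Criteria for concavity.

A *dip* of $f$ is a triple $a,c,b\in U$, with $c$ strictly between $a$ and $b$, such that $f(c)<\infty$ and
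$$\alpha:=\frac{f(c)-f(a)}{\|c-a\|}<\beta:=\frac{f(b)-f(c)}{\|b-c\|}.$$
Infinite values of $\alpha$ and $\beta$ are allowed. If $f$ is not concave, it has a dip. This is clear when $f$ is finite; if $f(a)=\infty$, take any $c$ with $f(c)<\infty$ and prolong $[a,c]$ slightly.

Given a dip, we translate $a$ to $0$ and put $v=b/\|b\|$ and $Y=v^\perp$. We write $(s,y)$ for $sv+y$ with $y\in Y$, so that $b=(L,0)$ and $c=(s_0,0)$.

LEMMA 3.1. *Let $p_0\in(\alpha,\beta)$. There exist a compact interval $J$ with $p_0$ in its interior, an open ball $D$ about $0$ in $Y$, and a Lipschitz function $g$ on an open convex set $V\supset[0,L]\times D$, such that the following hold.*

*(a) $g-\kappa\|\cdot\|^2$ is concave for some $\kappa$, and $R(g)\subset R(f)$.*

*(b) For $p\in J$ and $y\in D$,*
$$g(s_0,y)-ps_0<\min\{g(0,y),\,g(L,y)-pL\}.\tag{3.1}$$

*(c) The function*
$$\varphi(p,y):=\min_{0\le s\le L}\{g(s,y)-ps\}$$
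*is Lipschitz on $J\times D$ and concave in $p$, and*
$$\eta\in R(\varphi(p,\cdot))\Longrightarrow(p,\eta)\in R(f).\tag{3.2}$$

PROOF. The condition $\alpha<p_0<\beta$ says that $f$ satisfies (3.1) at $(p,y)=(p_0,0)$. Choose $\xi_0\in R(f)$ and let $f_1=\min\{f,\langle\xi_0,\cdot\rangle+M\}$, with $M$ so large that $f_1$ satisfies the same strict inequality. A proximal subgradient of $f_1$ is one of whichever function attains the minimum, so $R(f_1)\subset R(f)$.

For small $r>0$, the set $W$ of points within distance $2r$ of $[a,b]$ lies in $U$, and $f_1$ is bounded on $W$. Let $V$ consist of the points at distance less than $r$ from $[a,b]$, and define
$$g(x)=\inf_{z\in W}\{f_1(z)+\kappa\|x-z\|^2\},\qquad x\in V.$$
This function is Lipschitz, and $g-\kappa\|\cdot\|^2$ is an infimum of affine functions. When $\kappa r^2$ exceeds the oscillation of $f_1$ on $W$, every minimizer $z$ satisfies $\|x-z\|<r$ and is therefore interior to $W$. Then (P3) gives $R(g)\subset R(f_1)$, which proves (a).

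As $\kappa\to\infty$, $g$ converges pointwise to $f_1$. For large $\kappa$, then, (3.1) holds at $(p_0,0)$. Continuity of $g$ provides $J$ and $D$ as in (b).

In (c), only (3.2) needs proof. Let $\eta$ be a proximal subgradient of $\varphi(p,\cdot)$ at $y$, and let $s$ attain the minimum defining $\varphi(p,y)$. By (b), $0<s<L$. For $(s',y')$ near $(s,y)$,
$$g(s',y')-ps'\ge\varphi(p,y')\ge g(s,y)-ps+\langle\eta,y'-y\rangle-\sigma\|y'-y\|^2.$$
Thus $(p,\eta)\in\partial^\pi g(s,y)$. ∎

The first consequence is a Darboux theorem, in which intermediate slopes are attained exactly.

THEOREM 3.2. *Given a dip of $f$ and any $p\in(\alpha,\beta)$, there exists $\xi\in R(f)$ with $\langle\xi,v\rangle=p$. In particular, if $R(f)$ has zero length, then $f$ is concave.*

PROOF. Apply Lemma 3.1 with $p_0=p$, and then (P1) to $\varphi(p,\cdot)$. For the last assertion, note that orthogonal projection does not increase length. ∎

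THEOREM 3.3. *If $R(f)$ has $\sigma$-finite length and meets every $C^{1+}$ curve in zero length, then $f$ is concave.*

PROOF. Suppose that $f$ has a dip, and take $J$, $D$ and $\varphi$ from Lemma 3.1. By (P5) and (3.2), $R(\varphi(p,\cdot))$ is countable for almost every $p\in J$. For each such $p$, Lemma 2.1 gives a ball in $D$ on which $\varphi(p,\cdot)$ is affine.

We claim that these balls can be drawn from a countable family. A set of $\sigma$-finite length is separable, so the $Y$-components of the elements of $R(f)$ lie in a separable closed subspace $Y_0$. Let $\Pi$ be the orthogonal projection onto $Y_0$. By (3.2) and (P2), $\varphi(p,y)=\varphi(p,\Pi y)$. If $\varphi(p,\cdot)$ is affine on a ball with centre $y_0$, it is therefore affine on the ball of equal radius with centre $\Pi y_0$. So we may use centres in a countable dense subset of $Y_0$ and rational radii.

Consequently there is one ball in $D$, with centre $y_0$ and radius $\delta$, for which the closed set
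$$P_0=\{p\in J:\varphi(p,\cdot)\text{ is affine on this ball}\}$$
has positive measure. Put $\varphi_0=\varphi(\cdot,y_0)$, and write
$$\varphi(p,y_0+w)=\varphi_0(p)+\langle\eta(p),w\rangle,\qquad p\in P_0,\ \|w\|<\delta.$$
By (3.2), $(p,\eta(p))\in R(f)$ for all $p\in P_0$. For each $w$, the left side is concave in $p$, so its second divided differences are nonpositive. Taking the supremum over $w$, we obtain
$$\delta\,\big\|[p_1,p_2,p_3]\eta\big\|\le-[p_1,p_2,p_3]\varphi_0\qquad(p_1<p_2<p_3\text{ in }P_0).\tag{3.3}$$

The scalar concave function $\varphi_0$ has a second order expansion almost everywhere. Hence there exist $M$ and a compact set $P\subset P_0$, of positive measure and without isolated points, such that
$$|\varphi_0(q)-\varphi_0(p)-\varphi_0'(p)(q-p)|\le M(q-p)^2\qquad\forall p\in P,\ \forall q\in J.$$
Using this with $p=p_2$, we see that the right side of (3.3) is at most $M$ for triples in $P$. By Lemma 2.2, the graph of $\eta|_P$ lies on a $C^{1+}$ curve. This graph is contained in $R(f)$ and projects onto $P$, so it has positive length. That contradicts the hypothesis. ∎

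THEOREM 3.4. *If $\dim H<\infty$ and $R(f)$ is purely unrectifiable, then $f$ is concave.*

PROOF. Suppose that $f$ has a dip, and take $g$ from Lemma 3.1. By (a) and Alexandrov's theorem, $\nabla g(x)\in\partial^\pi g(x)\subset R(f)$ for almost every $x$. Moreover, $\nabla g$ is locally of bounded variation [6, Chapter 6]. By Fubini's theorem and slicing [1, §3.11], we can fix $y\in D$ and a map $\zeta\colon[0,L]\to H$ of bounded variation such that
$$\zeta(s)=\nabla g(s,y)\in R(f)\quad\text{for almost every }s.$$
The values of $\zeta$ lie on a Lipschitz curve, obtained by bridging the jumps with segments.

Let $d$ be the right derivative of $g(\cdot,y)$. Then $d(s)-2\kappa s$ is nonincreasing. If $d'\le0$ almost everywhere, $d$ itself would be nonincreasing, contrary to (3.1). So there is a set $E$ of positive measure on which $d'>0$, $\zeta\in R(f)$ and $\langle\zeta,v\rangle=d$. By (P6), $d(E)$ is not null. Hence $\zeta(E)$ has positive length, a contradiction. ∎

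Remark 4.2 of [5] asks about exceptional sets of points in the criteria of that paper. Theorem 3.2 allows exceptional sets of *subgradients*, provided that $f$ is bounded below on the whole space.

COROLLARY 3.5. *Let $U=H$, let $f$ be bounded below, and let $N\subset H$ have zero length.*

*(a) If $\|\xi\|\le\lambda$ for all $\xi\in R(f)\setminus N$, where $\lambda\ge0$, then $f$ is Lipschitz of rank $\lambda$.*

*(b) If $K$ is a cone and $R(f)\setminus N$ lies in its negative polar, then $f(x+z)\le f(x)$ for all $x\in H$ and $z\in K$.*

PROOF. Suppose that $f(b)>f(c)+\lambda\|b-c\|$. Put $v=(b-c)/\|b-c\|$ and $a=c-tv$. Then $\beta>\lambda$, while $\alpha\le(f(c)-\inf f)/t$, and this bound tends to $0$ as $t\to\infty$. By Theorem 3.2, each $p\in(\lambda,\beta)$ equals $\langle\xi,v\rangle$ for some $\xi\in R(f)$. All these $\xi$ belong to $N$, which is impossible. For (b), repeat the argument with $\lambda=0$ and $b-c\in K$. ∎

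The *unit proximal normals* of a nonempty closed set $S$ are the vectors $(x-z)/\|x-z\|$, where $x\notin S$ and $z$ is a nearest point to $x$ in $S$. The Sierpiński carpet has just four on the sides of its holes, and the holes are convex. The next corollary shows that this is typical of sets with few normals.

COROLLARY 3.6. *Suppose that the set of unit proximal normals of $S$ satisfies the condition imposed on $R(f)$ in (A), (B) or (C). Then every component of $H\setminus S$ is convex.*

PROOF. Outside $S$, each proximal subgradient of the distance function $d_S$ is a unit proximal normal [4, Theorem 1.6.1]. A segment disjoint from $S$ has an open convex neighbourhood disjoint from $S$, so $d_S$ is concave along it.

We finish with the usual local-to-global argument. Let $[x,y]$ and $[y,z]$ miss $S$, and let $m>0$ be the minimum of $d_S$ on their union. The set of $t\in[0,1]$ for which $[y+t(x-y),\,y+t(z-y)]$ misses $S$ is open and contains $0$. It is also closed, because $d_S\ge m$ on each such segment. Thus $[x,z]$ misses $S$. Since components are polygonally connected, they are convex. ∎

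## 4. Converse results.

Write $H=\mathbb R\times Y$. Graphs whose slope has finite variation can always be realized by nonconcave functions.

LEMMA 4.1. *Let $J$ be a nondegenerate compact interval, and let $\zeta\colon J\to Y$ be a Lipschitz map whose derivative has finite variation. Then there is a continuous convex function $u$ on $\mathbb R\times\{\|y\|<1\}$ such that $R(u)$ lies in the graph of $\zeta$ and $u(\cdot,0)$ is not concave.*

PROOF. Let $\chi$ be a primitive of the variation function of $\zeta'$, so that $\chi-\langle\zeta,y\rangle$ is convex when $\|y\|<1$. Set
$$u(s,y)=\max_{p\in J}\{ps+\langle\zeta(p),y\rangle-\chi(p)-p^2\}.$$
The maximizer $p$ is unique, so the only subgradient of $u$ at $(s,y)$ is $(p,\zeta(p))$. The convex function $u(\cdot,0)$ takes every interior point of $J$ as a slope, and is therefore not concave. ∎

The following is a counterpart of results of Korobkov and Panov [8, 9], who treat $C^1$ solutions of $u_y=F(u_s)$ with $F$ continuous. We assume no regularity of $F$, and only lower semicontinuity of $u$.

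COROLLARY 4.2. *For any $F\colon\mathbb R\to\mathbb R$, the following are equivalent.*

*(i) Some lower semicontinuous $u$ on an open convex subset of $\mathbb R^2$ has $R(u)$ contained in the graph of $F$, and has a dip parallel to the first axis.*

*(ii) $F$ is a difference of convex functions on some nonempty open interval.*

PROOF. Under (i), (3.2) shows that $F(p)$ is the only proximal subgradient of $\varphi(p,\cdot)$. By (P2), $\varphi(p,y)=\varphi(p,0)+F(p)y$. Fixing $y\ne0$ exhibits $F$ on $J$ as a difference of concave functions. The converse is Lemma 4.1. ∎

We next show that $C^{1+}$ is exactly the right class of curves in Theorem 3.3. An *affine copy* of a set is its image under a continuous affine bijection of $H$.

THEOREM 4.3. *For a closed set $C\subset H$ of $\sigma$-finite length, the following are equivalent.*

*(i) $C$ meets every $C^{1+}$ curve in zero length.*

*(ii) Every $f$ whose range is covered by countably many affine copies of $C$, together with a set of zero length, is concave.*

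PROOF. Theorem 3.3 shows that (i) implies (ii).

Suppose that (i) fails. Near a point where its derivative is nonzero, a $C^{1+}$ curve is a graph over a line. So in suitable coordinates there are a $C^{1+}$ map $\eta$ and a compact set $P$ of positive measure with $(p,\eta(p))\in C$ for $p\in P$. Let $M$ be a Lipschitz rank for $\eta'$, and replace $\eta$ by its chord on each gap of $P$. The new derivative has variation at most $M|I|$ on any interval $I$ with endpoints in $P$.

Near a density point there are arbitrarily short such intervals with $|P\cap I|\ge|I|/2$. Subtract the chord over $I$, and rescale both variables by $1/|I|$. For any $\delta>0$, this produces a Lipschitz map $w\colon[0,1]\to Y$ and a compact set $Q$, with $\{0,1\}\subset Q\subset[0,1]$ and $|Q|\ge1/2$, such that:

- $w(0)=w(1)=0$, and $w'$, extended by zero, has variation at most $\delta$;
- $w$ is affine on each gap of $Q$;
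- the graph of $w|_Q$ lies in an affine copy of $C$.

Begin with one such map. On each of its gaps $(t_0,t_1)$, add $(t_1-t_0)\,w\big((t-t_0)/(t_1-t_0)\big)$ for another such $w$. Repeat on the new gaps, and continue indefinitely, choosing the countably many numbers $\delta$ to have finite sum.

The limit $\zeta$ is Lipschitz, and $\zeta'$ has finite variation. The gaps remaining after $k$ stages have total measure at most $2^{-k}$. So, apart from a set of zero length, the graph of $\zeta$ is covered by countably many affine copies of $C$. By Lemma 4.1, (ii) fails. ∎

## 5. Counterexamples.

In this section $U$ is the open unit ball, and each function has the form $f(s,y)=\frac12s^2-G(s,y)$ with $G$ convex and Lipschitz on $U$. If $\zeta$ is any convex subgradient of $G$ at $(s,y)$, then $f$ is touched from above there by a smooth function with gradient $(s,0)-\zeta$. Hence
$$\partial^\pi f(s,y)\subset\{(s,0)-\zeta\}.\tag{5.1}$$

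EXAMPLE 5.1. *The range of a nonconcave Lipschitz function on the unit disc can lie in a totally disconnected compact set of finite length.*

Let $\{s_k\}_{k\ge1}$ be dense in $[-1,1]$, and take $G=\sum_k4^{-k}|s-s_k-2^{-k}y|$. Then $f(t,0)+f(-t,0)-2f(0,0)\ge t^2-2t/3$ for $0<t<1$, so $f$ is not concave. By (5.1), $R(f)$ lies in the compact set $C$ of points
$$\Big(s-\sum4^{-k}\sigma_k,\ \sum8^{-k}\sigma_k\Big),$$
where $s^2+y^2\le1$, $\sigma_k=\pm1$ and $\sigma_k(s-s_k-2^{-k}y)\ge0$.

The second coordinate determines the signs, and by density the signs determine $s$. So $C$ projects injectively into a Cantor set, and is totally disconnected.

For almost every $s$, at most $1+\#\{k:|s-s_k|\le2^{-k}\}$ patterns $(\sigma_1,\dots,\sigma_N)$ occur as $y$ varies. Integrating in $s$, we find that $C$ lies within $4^{-N}$ of at most $2^N$ horizontal segments of total length at most $4$. Since $N$ is arbitrary, $\mathcal H^1(C)\le4$. ∎

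The remaining two examples share one construction. Fix a nondecreasing function $h\colon[0,\infty)\to[0,\infty)$ with $h(t)/t\to0$ as $t\downarrow0$, and let $\mathcal H^h$ be the associated Hausdorff measure. Let
$$\Lambda=\{(m,n)\in\mathbb Z^2:m\equiv2n\ (\mathrm{mod}\ 5)\}.$$
This is the square lattice generated by $(2,1)$ and $(-1,2)$, so every point of the plane is within distance $2$ of $\Lambda$. Define
$$\psi(w)=\max_{z\in\Lambda}\{\langle z,w\rangle-\tfrac12\|z\|^2\}.$$
Then $\psi$ is convex and $0\le\psi(w)\le\frac12\|w\|^2$. Any nearest lattice point to $w$ is a subgradient of $\psi$ at $w$.

We shall choose $\mu_j,\theta_j,\varepsilon_j\in(0,1]$ with $\mu_j\downarrow0$, $\sum\mu_j\theta_j^2\le\frac1{10}$ and $\sum\varepsilon_j\le\frac14$. We also take unit vectors $e_j\in Y$, in one of two ways:

(I) $Y=\mathbb R$ and $e_j=1$, in which case we require $\mu_{j+1}\le\mu_j/2$;

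(II) the $e_j$ are orthonormal.

With $y_j=\langle y,e_j\rangle$, set
$$G(s,y)=\sum_j\mu_j\varepsilon_j^2\,\psi\Big(\frac{\theta_js}{\varepsilon_j},\frac{y_j}{\varepsilon_j}\Big).$$
This convex function is bounded, and hence Lipschitz, on bounded subsets of $H$. Since $f(0,0)=0$ and $f(s,0)\ge\frac9{20}s^2$, the function $f$ is not concave. By (5.1), $R(f)$ lies in the set $C$ of all $\xi=(p,\eta)$ of the form
$$p=s-\sum_j\mu_j\theta_j\varepsilon_jm_j,\qquad\eta=-\sum_j\mu_j\varepsilon_jn_je_j,\tag{5.2}$$
where $\|(s,y)\|\le1$ and the *digits* $(m_j,n_j)\in\Lambda$ satisfy
$$|m_j-\theta_js/\varepsilon_j|\le2,\qquad|n_j-y_j/\varepsilon_j|\le2.\tag{5.3}$$

The first series in (5.2) converges uniformly, and $|p|\le2$. In both cases, the tail of the second series beyond index $k$ has norm at most $3\mu_{k+1}$. Each digit ranges over a finite set and the closed unit ball is weakly compact, so $C$ is compact. There are at most $M_k:=\prod_{j\le k}(5+2/\varepsilon_j)$ possibilities for $(n_1,\dots,n_k)$.

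LEMMA 5.2. *Suppose that, for infinitely many $k$,*
$$M_k\Big(\mu_{k+1}+\frac{h(7\mu_{k+1})}{\mu_{k+1}}\Big)\le\frac1k.\tag{5.4}$$
*Then $\mathcal H^h(C)=0$. Furthermore, suppose that a Lipschitz curve $\gamma(t)=(p(t),\eta(t))$ meets $C$ in positive length. Then there exist $L$ and a compact set $T\subset\gamma^{-1}(C)$ of positive measure such that $\eta'=0$ on $T$ and, for $t,\tilde t\in T$,*
$$|t-\tilde t|\le L|p(t)-p(\tilde t)|,\qquad\|\eta(t)-\eta(\tilde t)\|\le\tfrac14|p(t)-p(\tilde t)|.\tag{5.5}$$
*In particular, $P:=p(T)$ has positive measure.*

PROOF. The projection of $C$ on $Y$ is covered by $M_k$ sets of diameter at most $6\mu_{k+1}$. Hence $C$ is covered by at most $5M_k/\mu_{k+1}$ sets of diameter at most $7\mu_{k+1}$. By (5.4), the projection has zero length and $\mathcal H^h(C)=0$.

Apply (P6) to countably many components of $\eta$. This gives $\eta'=0$ almost everywhere on $\gamma^{-1}(C)$. The length of $C$ on the curve is at most $\int_{\gamma^{-1}(C)}\|\gamma'\|$, so $\eta'=0\ne p'$ on a subset of positive measure. For each $t$ in this subset there is an integer $L$ such that (5.5) holds whenever $|\tilde t-t|\le1/L$. Choose $L$ that serves a set of positive measure, and let $T$ be a compact subset of that set with positive measure and diameter at most $1/L$. ∎

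The note that every digit $n_j$ confines $s$ to a periodic set with gaps is the key to both examples. The first shows that $\sigma$-finiteness is needed in Theorem 3.3, and that the curves in Theorem 3.4 cannot be required to have any prescribed modulus of smoothness.

THEOREM 5.3. *Let $h$ be as above, and let $\omega$ be nondecreasing with $\omega(t)\to0$ as $t\downarrow0$. There is a nonconcave Lipschitz function on the unit disc whose range lies in a compact set $C$ such that $\mathcal H^h(C)=0$ and $C$ meets in zero length every $C^1$ curve whose derivative has modulus of continuity $A\omega$ for some constant $A$.*

PROOF. Use case (I), with $\theta_j=1$ and $\mu_1=1/40$. Given $\mu_j$, choose $\varepsilon_j\le\mu_j$ with $j\,\omega(j\varepsilon_j)\le\mu_j$. Then choose $\mu_{j+1}\le\mu_j\varepsilon_j/100$ satisfying (5.4) with $k=j$. The terms of (5.2) beyond index $j$ contribute a vector of norm at most $2\mu_{j+1}\le\mu_j\varepsilon_j/50$.

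Let $\xi,\tilde\xi\in C$ have the same digits before index $j$. From (5.2) and (5.3) we obtain:

(a) if $n_j\ne\tilde n_j$, then $|\eta-\tilde\eta|\ge\mu_j\varepsilon_j/2$;

(b) if $n_j=\tilde n_j$ and $d:=|m_j-\tilde m_j|\ne0$, then $d\ge5$ and
$$|p-\tilde p|\ge\varepsilon_j\big(d-4-\mu_jd-\mu_j/25\big)\ge\varepsilon_j/2;$$

(c) if the $j$th digits also agree, then $|p-\tilde p|\le5\varepsilon_j$.

In particular, each digit is a locally constant function on $C$.

Suppose that a curve of the stated kind meets $C$ in positive length, and apply Lemma 5.2. By (5.5), we may regard $\eta$ and the digits as continuous functions of $p\in P$. Since $\eta'=0$ on $T$,
$$|\eta-\tilde\eta|\le AL|p-\tilde p|\,\omega(L|p-\tilde p|).$$
For large $j$, the right side is less than $\mu_j\varepsilon_j/2$ whenever $|p-\tilde p|\le10\varepsilon_j$.

Fix $p_0\in P$ and such a $j$. We have $10\varepsilon_j<\varepsilon_{j-1}/2$. So (a) and (b), applied at the first index of disagreement, show that all points of $P$ within $10\varepsilon_j$ of $p_0$ share $n_j$ and all earlier digits. Let $q$ be the largest of these points that also shares $m_j$ with $p_0$. By (c), $p_0\le q\le p_0+5\varepsilon_j$. By (b), the interval $(q,q+\varepsilon_j/2)$ misses $P$.

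Thus $P$ has no point of density, although it has positive measure. This is a contradiction. ∎

In the planar example the weights $\mu_j$ are summable, and Theorem 3.4 shows that some Lipschitz curve still meets $C$ in positive length. With infinitely many orthogonal directions, we can make $\sum\mu_j\theta_j$ diverge while $\sum\theta_j^2$ stays small. The divergence obstructs all Lipschitz curves, and the smallness keeps $f$ nonconcave.

THEOREM 5.4. *Let $\dim H=\infty$, and let $h$ be as above. There is a nonconcave Lipschitz function on the open unit ball of $H$ whose range lies in a compact, purely unrectifiable set $C$ with $\mathcal H^h(C)=0$.*

PROOF. Use case (II). We choose $\mu_j$ and $\theta_j$ to be constant on consecutive finite blocks of indices. On the $i$th block, take $\mu_j=\mu$ and $\theta_j=\theta:=2^{-i}\mu/20$, and let the block have $\lceil1/(\mu\theta)\rceil$ elements. This block contributes at least $1$ to $\sum\mu_j\theta_j$ and at most $2^{-i}/10$ to $\sum\theta_j^2$. Hence
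$$\sum\theta_j^2\le\tfrac1{10},\qquad\sum\delta_j=\infty,\quad\text{where }\delta_j:=\mu_j\theta_j/6.\tag{5.6}$$
Put $\varepsilon_j=\theta_j\ell_j/6$, where the $\ell_j$ are powers of $1/2$ with $\ell_1=1/2$ and $\ell_{j+1}\le\delta_j\ell_j/4$. On the first block let $\mu=1$. If a block ends at index $k$, choose the next value of $\mu$ smaller than the last and so small that (5.4) holds.

It remains to prove that $C$ is purely unrectifiable. For two points of $C$, (5.3) gives
$$|m_j-\tilde m_j|\le\theta_j|s-\tilde s|/\varepsilon_j+4.$$
If $n_j=\tilde n_j$, the left side is either $0$ or at least $5$. In all cases, therefore,
$$|m_j-\tilde m_j|\le5\theta_j|s-\tilde s|/\varepsilon_j+4|n_j-\tilde n_j|.$$
Multiply by $\mu_j\theta_j\varepsilon_j$ and sum. By (5.6) and the Cauchy–Schwarz inequality,
$$|(p-s)-(\tilde p-\tilde s)|\le\tfrac12|s-\tilde s|+2\|\eta-\tilde\eta\|.\tag{5.7}$$
In particular, $s$ is a continuous function of $\xi\in C$.

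Suppose that a Lipschitz curve $\gamma$ meets $C$ in positive length. Take $T$ from Lemma 5.2, and let $S$ be the compact set of values of $s$ on $\gamma(T)$. On $\gamma(T)$, (5.5) and (5.7) yield
$$|p-\tilde p|\le3|s-\tilde s|,\qquad\|\eta-\tilde\eta\|\le|s-\tilde s|.$$
Thus $S$ has positive measure, and $\eta$ is a function of $s\in S$. So is each $n_j$, because $\langle\eta,e_j\rangle=-\mu_j\varepsilon_jn_j$. Points of $S$ with different values of $n_j$ are at least $\mu_j\varepsilon_j=\delta_j\ell_j$ apart.

We claim that every closed interval $I$ of length $\ell_j$ contains an open interval of length $\delta_j\ell_j$ that misses $S$. There are two cases.

- If $n_j$ is not constant on $S\cap I$, a closest pair of points with different values bounds such an interval.
- If $n_j=n$ throughout $S\cap I$, then by (5.3) the number $\theta_js/\varepsilon_j$ stays within $2$ of $2n+5\mathbb Z$ for $s\in S\cap I$. As $s$ traverses $I$, this number traverses an interval of length $6$, which contains a forbidden open interval of length $1$. The corresponding interval in $I$ has length $\varepsilon_j/\theta_j\ge\delta_j\ell_j$.

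Let $S_j$ be the union of the half-open dyadic intervals of length $\ell_j$ that meet $S$. By the claim, each of them loses a length of at least $\delta_j\ell_j-2\ell_{j+1}\ge\delta_j\ell_j/2$ in the passage to $S_{j+1}$. So
$$|S_{j+1}|\le(1-\delta_j/2)|S_j|.$$
Since $\sum\delta_j=\infty$, the set $S$ is null. This contradiction completes the proof. ∎

REMARK 5.5. If $h(t)=t/\log(1/t)$ near $0$, the sets in Theorems 5.3 and 5.4 have Hausdorff dimension at most one, and by Theorem 3.2 exactly one. By Theorem 3.3, the set in Theorem 5.4 never has $\sigma$-finite length.

REMARK 5.6. For an individual set, conditions (A)–(C) are sufficient but not necessary. For example, by Theorem 3.2 a nowhere dense compact subset of a line forces concavity, even if it has positive length. Theorem 4.3 obtains an equivalence by admitting affine copies. We do not know a geometric description of all the individual compact sets that force concavity, even in the plane, and Example 5.1 shows that the absence of arcs is not enough.
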